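# A Short Proof of the Weak Convergence Rates of the Randomized Kaczmarz Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Lin and Zhou proved that for noise-free data, the randomized Kaczmarz algorithm (RK) with a constant step-size $\eta\in(0,2)$ converges weakly in Hilbert spaces at polynomial rates. Their argument uses the spectrum of a second-moment operator, the Löwner–Heinz inequality, a range inclusion lemma, and functional calculus. We give a short proof that needs none of these tools. It consists of Jensen's inequality, a telescoping sum, and the arithmetic–geometric mean inequality for three numbers. All step-sizes are treated at once, and a factor in the original bounds that diverges as $\eta\uparrow2$ is replaced by one. As a complement, we derive the rates of the same authors for noisy data from a standard martingale decomposition.

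**Keywords:** randomized Kaczmarz algorithm, Hilbert space, weak convergence, last iterate, relaxation

## 1 Introduction

Throughout, $H$ is a separable Hilbert space over $\mathbb R$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A vector $x^0\in H$ is observed through the measurements

$$y_i=\langle\xi_i,x^0\rangle+\epsilon_i,\qquad i\ge1,\tag{1}$$

where the $\xi_i$ are unit vectors and the $\epsilon_i$ represent noise. Given step-sizes $\eta_k\in(0,2)$, the randomized Kaczmarz algorithm (RK) starts from $x_1=0$ and computes

$$x_{k+1}=x_k+\eta_k(y_k-\langle\xi_k,x_k\rangle)\xi_k,\qquad k\ge1.\tag{2}$$

We write $r_k=x_k-x^0$ for its error.

The iteration goes back to Kaczmarz [12], who ran cyclically through the rows of a linear system. For randomly drawn rows, Strohmer and Vershynin [13] obtained exponential decay of $\mathbb E\|r_k\|^2$. Their rate depends on a condition number, and it degenerates in infinite dimensions. Guo, Lin and Zhou [10] showed that polynomial rates survive when the error is tested against a vector. Their main theorem [10, Theorem 2.2] bounds $\mathbb E\langle x',r_{k+1}\rangle^2$ for noise-free data and any constant step-size, with no dependence on the dimension or the condition number.

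The purpose of this paper is to prove that theorem by elementary means. We keep its hypotheses, its full range of parameters and its rates. Our constants equal the original ones for $\eta\le1$, and are at most the original ones for $\eta>1$.

Section 2 states the results and compares them with earlier work. Section 3 contains the entire proof of the main theorem. Section 4, which is independent of Section 3, treats noisy data.

## 2 Main Results and Discussions

We use the probability model of [10]. The vectors $\xi_i$ have a common Borel distribution $\rho$ on the unit sphere of $H$. Each $\epsilon_i$ has mean zero and variance $\sigma^2<\infty$. A further vector $\xi'\sim\rho$ serves as a random test vector, and all these random variables are independent. Regularity is measured by the powers of the operator

$$L=\mathbb E_{\xi\sim\rho}[\xi\otimes\xi],\qquad\text{where }(u\otimes v)x=\langle v,x\rangle u .$$

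For $x\in L^s(H)$, we write $L^{-s}x$ for the preimage of $x$ under $L^s$ with the least norm.

**Analysis for noise-free data.** The main theorem reads as follows.

**Theorem 2.1.** *Let $\sigma^2=0$ and $\eta_k\equiv\eta\in(0,2)$. Suppose $x^0\in L^{s_1}(H)$ and $x'\in L^{s_2}(H)$ with $s_1,s_2\in(0,1/4]$. Then for every $k\ge1$,*

$$\mathbb E\langle x',r_{k+1}\rangle^2\le\|L^{-s_2}x'\|^2\,\|L^{-s_1}x^0\|^2\,\big(\eta(2-\eta)k\big)^{-2s_1-2s_2},\tag{3}$$

$$\mathbb E\langle \xi',r_{k+1}\rangle^2\le\sqrt{\operatorname{Tr}(L)}\;\|L^{-s_1}x^0\|^2\,\big(\eta(2-\eta)k\big)^{-2s_1-\frac12}.\tag{4}$$

In [10, Theorem 2.2], the right-hand sides carry the additional factors $C_{\eta,2s_1+2s_2}$ and $C_{\eta,2s_1+1/2}$, respectively. Here $C_{\eta,a}=1$ for $\eta\le1$, and

$$C_{\eta,a}=\max\left\{1,\left(\frac{\eta a}{e\,|\log(\eta-1)|}\right)^a\right\}\qquad\text{for }1<\eta<2.$$

Since $C_{\eta,a}\ge1$, Theorem 2.1 contains that result. It also removes the growth of $C_{\eta,a}$, which has order $(2-\eta)^{-a}$ as $\eta\uparrow2$.

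We explain where the simplification comes from. As in [10], the second moment of the error evolves under a self-adjoint map $Q$ on the Hilbert–Schmidt operators. The proof in [10] extracts fractional powers of $I-Q$ from $x^0\otimes x^0$ and $x'\otimes x'$. We work with the quadratic form of $I-Q^2$, which is the squared norm lost in one step, and we give half of the $k$ steps to each of the two vectors. Only nonnegative integer powers of $Q$ then occur, and the sign of $Q$ plays no role.

| Task | In [10] | Here |
|---|---|---|
| Relating $Q$ to $L$ | Comparisons among three auxiliary operators | Jensen's inequality (9) |
| Decay in $k$ | A spectrum estimate (Lemma 3.1) and functional calculus, each in two cases | The telescoping sum (11) |
| Fractional regularity | The Löwner–Heinz inequality and a range inclusion lemma (Lemma B.1) | The scalar inequality (12) |

The next example shows that little is lost in the shorter argument.

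**Example 2.2.** Let $H=\mathbb R^2$, $\rho(e_1)=q$, $\rho(e_2)=1-q$, and $x^0=x'=e_1$. Put $\gamma=\eta(2-\eta)$ and $a=2s_1+2s_2\in(0,1]$. The two sides of (3) equal $(1-\gamma q)^k$ and $(\gamma qk)^{-a}$. With $q=a/(\gamma k)$, their ratio tends to $(a/e)^a\ge1/e$ as $k\to\infty$. So for each $\eta$, $s_1$ and $s_2$, Bound (3) is optimal within a factor $e$ among bounds of this form that hold for all $\rho$ and $k$.

Among later works, the closest in method is that of Evron et al. [7]. They apply the map $Q$ and the spectral mapping theorem to random projections ($\eta=1$), and obtain a rate $O(1/k)$ whose constant depends on the dimension or on the ranks. Berthier, Bach and Gaillard [2] derive rates under an additional regularity assumption on the vectors $\xi_i$.

For the random test vector in $\mathbb R^d$, dimension-free rates without any regularity of $x^0$ were obtained in [7, 1, 3], and the optimal one by Dereziński and Dong [4]. For $\eta\le1$, their theorem gives

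$$\mathbb E\langle\xi',r_{k+1}\rangle^2\le \frac{3\|x^0\|^2}{\eta(2-\eta)(k+1)},$$

which has a better exponent than (4) when $s_1<1/4$. Their proof uses a leave-one-out identity and Cauchy's estimate for analytic functions. Their theorem assumes that each step is a positive contraction, which excludes $\eta>1$, and it does not give the constants in (3) and (4).

Several ingredients of our proof are borrowed. The map $Q$, its self-adjointness, and the factorizations of $x\otimes x$ and $L$ in the last step come from [10]. Passing to the square of an operator to avoid its negative spectrum, and splitting the time in half by duality, are familiar devices for Markov chains; see Fill [8] and Diaconis and Saloff-Coste [5]. Telescoping the loss of norm is classical, and a scalar version is recalled in [4]. Our contribution is the comparison (9), together with the observation that these devices then suffice for the whole theorem.

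**Analysis for noisy data.** The remaining convergence rates of [10] concern small step-sizes, and follow from the next proposition. We claim no novelty for its method, which is the martingale decomposition used by Ying and Pontil [14] and by Guo and Shi [11]; see also [6, 9]. The symbol $\lesssim$ hides a constant independent of $k$.

**Proposition 2.3.** *Let $\sigma^2\ge0$, $x^0\in L^{s_1}(H)$ and $x'\in L^{s_2}(H)$ with $s_1,s_2>0$. Let $\operatorname{Tr}(L^{s_*})<\infty$ with $0<s_*\le1$. Fix $\theta>1$, and put $\omega=\theta/(1+\theta)$ and $t=k^{1/(1+\theta)}$.*

*(a) If $\eta_1=\dots=\eta_k=k^{-\omega}$, then*

$$\mathbb E\|r_{k+1}\|^2\lesssim t^{-2s_1}+t^{s_*-\theta},\tag{5}$$

$$\mathbb E\langle x',r_{k+1}\rangle^2\lesssim t^{-2s_1-2s_2}+t^{-\theta},\tag{6}$$

$$\mathbb E\langle \xi',r_{k+1}\rangle^2\lesssim t^{-2s_1-1}+t^{-\theta}.\tag{7}$$

*(b) If $\eta_j=\eta_1j^{-\omega}$ with $\eta_1\in(0,1]$ fixed, then (6) and (7) hold with the additional terms $t^{-1-2s_2}$ and $t^{s_*-2}$, respectively.*

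The step-sizes of [10] correspond to the values of $\theta$ below, and the hypotheses there ensure $\theta>1$. For the random test vector, [10] assumes $\operatorname{Tr}(L^{2-4s_0})<\infty$ with $1/4\le s_0<1/2$, so we take $s_*=2-4s_0$.

| Result in [10] | $\theta$ | Rate from Proposition 2.3 |
|---|---|---|
| Theorem 2.6 | $2s_1+\max\{s_*,1-s_1\}$ | $t^{-2s_1}$ |
| Theorem 2.9, for $x'$ | $2s_1+\max\{2s_2,1/2\}$ | $t^{-2s_1-2s_2}$ |
| Theorem 2.9, for $\xi'$ | $2s_1+2s_0$ | $t^{-\theta}$ |
| Theorem 2.5, for $x'$ | $2s_1+2s_2$ | $t^{-\min\{\theta,\,1+2s_2\}}$ |
| Theorem 2.5, for $\xi'$ | $2s_1+2s_0$ | $t^{-\min\{\theta,\,4s_0\}}$ |

Each rate is at least as fast as the one in [10]. For these complementary results we do not track the constants.

**Notation and standard facts.** Let $\mathcal J_2(H)$ be the Hilbert space of Hilbert–Schmidt operators on $H$, with $\langle A,B\rangle_{\mathsf{HS}}=\operatorname{Tr}(A^*B)$. For $u\in H$, one has $\|u\otimes u\|_{\mathsf{HS}}=\|u\|^2$ and $\langle B,u\otimes u\rangle_{\mathsf{HS}}=\langle u,Bu\rangle$. Multiplication by a contraction, on either side, does not increase $\|\cdot\|_{\mathsf{HS}}$. If $X$ is bounded and self-adjoint on $H$, then $B\mapsto XBX$ is self-adjoint on $\mathcal J_2(H)$ and sends $u\otimes u$ to $Xu\otimes Xu$. Expectations in $H$ and $\mathcal J_2(H)$ are Bochner integrals.

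The operator $L$ is positive semi-definite, and $\operatorname{Tr}(L)=\mathbb E\|\xi\|^2=1$. Hence $H$ has an orthonormal basis $\{\phi_p\}$ with $L\phi_p=\lambda_p\phi_p$ and $0\le\lambda_p\le1$. This is the only spectral fact that we use.

## 3 Weak Convergence in the Noise-free Setting

Put $\gamma=\eta(2-\eta)>0$ and $M=I-\eta\,\xi\otimes\xi$ with $\xi\sim\rho$. Since $\|\xi\|=1$, we have $M^2=I-\gamma\,\xi\otimes\xi$. So $M$ is a self-adjoint contraction with $\mathbb E[M^2]=I-\gamma L$, and

$$QB:=\mathbb E[MBM]$$

defines a self-adjoint contraction $Q$ on $\mathcal J_2(H)$. The theorem rests on one estimate.

**Lemma 3.1.** *For $0<s\le1/4$, any integer $j\ge0$, and any $B\in\mathcal J_2(H)$,*

$$\|Q^j(L^sBL^s)\|_{\mathsf{HS}}\le\big(\gamma(2j+1)\big)^{-2s}\|B\|_{\mathsf{HS}}.\tag{8}$$

*Proof.* Write $n=2j+1$ and $b_{pq}=\langle\phi_p,B\phi_q\rangle$, and consider the quadratic form

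$$D(B)=\|B\|_{\mathsf{HS}}^2-\|QB\|_{\mathsf{HS}}^2=\langle B,(I-Q^2)B\rangle_{\mathsf{HS}}\ge0 .$$

First, Jensen's inequality gives

$$\|QB\|_{\mathsf{HS}}^2\le\mathbb E\|MBM\|_{\mathsf{HS}}^2\le\mathbb E\|MB\|_{\mathsf{HS}}^2=\|B\|_{\mathsf{HS}}^2-\gamma\langle B,LB\rangle_{\mathsf{HS}}.\tag{9}$$

We may equally well drop the left factor $M$ instead of the right one. Thus

$$\gamma\sum_{p,q}\lambda_pb_{pq}^2\le D(B)\qquad\text{and}\qquad\gamma\sum_{p,q}\lambda_qb_{pq}^2\le D(B).\tag{10}$$

Next, since $Q$ is self-adjoint, for $0\le i\le2j$ we have

$$0\le D(Q^iB-Q^{2j-i}B)=D(Q^iB)+D(Q^{2j-i}B)-2D(Q^jB).$$

Summing over $i$ yields

$$nD(Q^jB)\le\sum_{i=0}^{2j}D(Q^iB)=\|B\|_{\mathsf{HS}}^2-\|Q^{n}B\|_{\mathsf{HS}}^2\le\|B\|_{\mathsf{HS}}^2.\tag{11}$$

Finally, the arithmetic–geometric mean inequality with the weights $1-4s$, $2s$, $2s$ gives

$$(\gamma n\lambda_p)^{2s}(\gamma n\lambda_q)^{2s}\le(1-4s)+2s\,\gamma n\lambda_p+2s\,\gamma n\lambda_q.\tag{12}$$

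Multiply by $b_{pq}^2$, sum over $p$ and $q$, and use (10) to get

$$(\gamma n)^{4s}\|L^sBL^s\|_{\mathsf{HS}}^2\le(1-4s)\|B\|_{\mathsf{HS}}^2+4s\,nD(B).$$

Now replace $B$ by $Q^jB$. By (11) and $\|Q^jB\|_{\mathsf{HS}}\le\|B\|_{\mathsf{HS}}$, the right-hand side is then at most $\|B\|_{\mathsf{HS}}^2$. Hence the map $B\mapsto L^s(Q^jB)L^s$ has norm at most $(\gamma n)^{-2s}$. Its adjoint is $B\mapsto Q^j(L^sBL^s)$, which proves (8). □

*Proof of Theorem 2.1.* Without noise, $r_{k+1}=(I-\eta\,\xi_k\otimes\xi_k)r_k$, where $\xi_k$ is independent of $r_k$ and $r_1=-x^0$. With $v=L^{-s_1}x^0$, it follows that

$$\mathbb E[r_{k+1}\otimes r_{k+1}]=Q^k(x^0\otimes x^0)=Q^k\big(L^{s_1}(v\otimes v)L^{s_1}\big).$$

Let $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$. Then $i+j=k$, and both $2i+1$ and $2j+1$ are at least $k$. For any $A\in\mathcal J_2(H)$ and $0<s\le1/4$, the Cauchy–Schwarz inequality and Lemma 3.1 give

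$$\begin{aligned}
\mathbb E\langle r_{k+1},L^{s}AL^{s}r_{k+1}\rangle&=\Big\langle Q^i(L^{s}AL^{s}),\,Q^j\big(L^{s_1}(v\otimes v)L^{s_1}\big)\Big\rangle_{\mathsf{HS}}\\
&\le\|A\|_{\mathsf{HS}}\,\|v\|^2\,(\gamma k)^{-2s_1-2s}.
\end{aligned}$$

For (3), take $s=s_2$ and $A=(L^{-s_2}x')\otimes(L^{-s_2}x')$, so that $L^sAL^s=x'\otimes x'$ and $\|A\|_{\mathsf{HS}}=\|L^{-s_2}x'\|^2$.

For (4), take $s=1/4$ and $A=L^{1/2}$. Then $\|A\|_{\mathsf{HS}}=\sqrt{\operatorname{Tr}(L)}$, and the left-hand side is $\mathbb E\langle r_{k+1},Lr_{k+1}\rangle=\mathbb E\langle\xi',r_{k+1}\rangle^2$. □

## 4 Error Bounds in the Presence of Noise

Fix $k\ge1$ and step-sizes $\eta_1,\dots,\eta_k\in(0,1]$. For $0\le\lambda\le1$ and $0\le j\le k$, define

$$\Pi_j(\lambda)=\prod_{l=j+1}^k(1-\eta_l\lambda),\qquad g(\lambda)=\sum_{j=1}^k\eta_j^2\lambda\,\Pi_j(\lambda)^2,\qquad V=\|x^0\|^2+\sigma^2\Big(1+\sum_{j=1}^k\eta_j^2\Big),$$

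where the empty product $\Pi_k$ equals one.

**Lemma 4.1.** *For every $x\in H$,*

$$\mathbb E\langle x,r_{k+1}\rangle^2\le\langle x,\Pi_0(L)x^0\rangle^2+V\langle x,g(L)x\rangle.\tag{13}$$

*Proof.* By (1) and (2), $r_{j+1}=(I-\eta_j\xi_j\otimes\xi_j)r_j+\eta_j\epsilon_j\xi_j$. So $\mathbb E\|r_{j+1}\|^2\le\mathbb E\|r_j\|^2+\eta_j^2\sigma^2$, and therefore $\sigma^2+\mathbb E\|r_j\|^2\le V$ for $j\le k$.

Given the first $j-1$ observations, the vector $h_j=(\epsilon_j-\langle\xi_j,r_j\rangle)\xi_j$ has mean $-Lr_j$. Thus the $\zeta_j=h_j+Lr_j$ are martingale differences. For any $z\in H$, independence gives

$$\mathbb E\langle z,\zeta_j\rangle^2\le\mathbb E\langle z,h_j\rangle^2\le\mathbb E\big[(\sigma^2+\|r_j\|^2)\langle z,\xi_j\rangle^2\big]\le V\langle z,Lz\rangle.\tag{14}$$

Iterating $r_{j+1}=(I-\eta_jL)r_j+\eta_j\zeta_j$, we find

$$\langle x,r_{k+1}\rangle=-\langle x,\Pi_0(L)x^0\rangle+\sum_{j=1}^k\eta_j\langle\Pi_j(L)x,\zeta_j\rangle .$$

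The terms of the sum are centered and uncorrelated, so (14) implies (13). □

*Proof of Proposition 2.3.* Note that $k^{-\omega}=t^{-\theta}$ and $k^{1-\omega}=t$. Since $\omega>1/2$, we have $V\lesssim1$. Put $c=1$ in case (a) and $c=\eta_1$ in case (b). Then $\eta_l\ge ck^{-\omega}$ for $l\le k$, so

$$\Pi_j(\lambda)^2\le e^{-ct\lambda}\quad\text{for }0\le j\le k/2,\qquad\text{and}\qquad\sup_{\lambda\ge0}\lambda^ae^{-ct\lambda}\lesssim t^{-a}\quad\text{for }a>0.\tag{15}$$

We use (13) three times: summed over $x=\phi_p$, at $x=x'$, and summed over $x=\sqrt{\lambda_p}\,\phi_p$. By (15), $g(0)=0$ and $\sum_p\lambda_p^{s_*}<\infty$, this gives

$$\begin{aligned}
\mathbb E\|r_{k+1}\|^2&\lesssim t^{-2s_1}+\sup\lambda^{-s_*}g(\lambda),\\
\mathbb E\langle x',r_{k+1}\rangle^2&\lesssim t^{-2s_1-2s_2}+\sup\lambda^{2s_2}g(\lambda),\\
\mathbb E\langle\xi',r_{k+1}\rangle^2&\lesssim t^{-2s_1-1}+\sup\lambda^{1-s_*}g(\lambda),
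\end{aligned}\tag{16}$$

with suprema over $0<\lambda\le1$. To bound $g$, observe that

$$\eta_j\lambda\,\Pi_j(\lambda)^2\le\eta_j\lambda\,\Pi_j(\lambda)=\Pi_j(\lambda)-\Pi_{j-1}(\lambda).\tag{17}$$

In case (a), summing (17) gives

$$g(\lambda)\le t^{-\theta}(1-\Pi_0(\lambda))\le t^{-\theta}\min\{1,t\lambda\}.$$

The minimum is at most $1$, and also at most $(t\lambda)^{s_*}$. So (16) yields (5)–(7).

In case (b), we use (17) and $\eta_j\le2t^{-\theta}$ for $j>k/2$, and we use (15) and $\sum_j\eta_j^2\lesssim1$ for $j\le k/2$. This gives

$$g(\lambda)\lesssim t^{-\theta}+\lambda e^{-ct\lambda}.$$

Substituting into the last two lines of (16) and applying (15) completes the proof. □
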